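# A half-space proof of the generalised convexity of the energy-based error map for PSD-matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutchings and Gauthier relax the column-sampling problem for positive-semidefinite (PSD) matrices by means of a rescaling-invariant error map, which they show to be quasiconvex on the whole space and pseudoconvex on a convex cone. We obtain both properties from a single use of the fact that a convex function lies above its tangent planes: every vector minimises the error map over a half-space that contains it. The proof involves neither a case analysis of pairs of vectors nor the Cauchy-Schwarz inequality, and it applies to all PSD matrices, singular or not.

**Key words.** Nyström approximation, generalised convexity, invariance under rescaling, supporting half-spaces.

**MSC codes.** 26B25, 65F55, 90C26.

## 1. Introduction.

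A Nyström approximation of a PSD matrix is built from a few of its columns, and choosing these columns well is a combinatorial problem; see e.g. [1, 8]. Building on [7, 6], Hutchings and Gauthier [10] replace this problem with the minimisation of an error map $R$, obtained by minimising a convex quadratic map $D$ along rays (the same rescaling is used in [3] for the construction of coresets). Their main theorem [10, Theorem 2.5] states that $R$ is quasiconvex on $\mathbb{R}^N$ and pseudoconvex on a convex cone $\mathscr{D}$, and it underpins their gradient-based sampling strategies. The two assertions are proved by separate arguments, which Zverovich, Hutchings and Gauthier follow again for more general quadratic maps in [13, Theorem 3.1].

In this note, we derive both assertions from one inequality. The idea is to take the tangent plane of $D$ at the best point of a ray. That point then minimises $D$ over a half-space whose boundary passes through the origin. Such a half-space is a union of rays, so the minimality passes from $D$ to $R$, and the theorem follows.

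Section 2 sets up the notation and states the theorem. Section 3 compares the argument with earlier ones, and Section 4 concludes. The proofs, which use no result of [10], are in Appendix A.

## 2. Overall framework and notations.

We keep the notation of [10]. The matrix $\mathbf{K}\in\mathbb{C}^{N\times N}$ is PSD and otherwise arbitrary, and $\mathbf{A}$ is its PSD square root. We write $\mathbf{M}^*$ for the conjugate-transpose of a matrix $\mathbf{M}$, $\mathbf{e}_i$ for the canonical basis vectors, and $\mathbb{1}\in\mathbb{R}^N$ for the vector of ones.

**2.1. Energy and rescaling.** Let $\mathbf{S}$ be the real symmetric matrix with entries $|\mathbf{K}_{i,j}|^2$, and set $\mathfrak{g}=\mathbf{S}\mathbb{1}$. For $\boldsymbol{\upsilon}\in\mathbb{R}^N$ and $\mathbf{V}=\operatorname{diag}(\boldsymbol{\upsilon})$, we have

$$\boldsymbol{\upsilon}^*\mathbf{S}\boldsymbol{\upsilon}=\operatorname{trace}(\mathbf{KVKV})=\|\mathbf{AVA}\|_{\mathrm F}^2\geqslant0. \tag{2.1}$$

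The quadratic map

$$D(\boldsymbol{\upsilon})=(\mathbb{1}-\boldsymbol{\upsilon})^*\mathbf{S}(\mathbb{1}-\boldsymbol{\upsilon})=\|\mathbf{K}\|_{\mathrm F}^2+\boldsymbol{\upsilon}^*\mathbf{S}\boldsymbol{\upsilon}-2\mathfrak{g}^*\boldsymbol{\upsilon}$$

is therefore convex and non-negative on $\mathbb{R}^N$. The error map and the cone of interest are

$$R(\boldsymbol{\upsilon})=\min_{c\geqslant0}D(c\boldsymbol{\upsilon})\quad\text{and}\quad\mathscr{D}=\{\boldsymbol{\upsilon}\in\mathbb{R}^N\,|\,\mathfrak{g}^*\boldsymbol{\upsilon}>0\}. \tag{2.2}$$

For $\boldsymbol{\upsilon}\notin\mathscr{D}$, the minimum in (2.2) is attained at $c_{\boldsymbol{\upsilon}}=0$. For $\boldsymbol{\upsilon}\in\mathscr{D}$, it is attained at $c_{\boldsymbol{\upsilon}}=(\mathfrak{g}^*\boldsymbol{\upsilon})/(\boldsymbol{\upsilon}^*\mathbf{S}\boldsymbol{\upsilon})>0$ (the denominator is non-zero, since $D(c\boldsymbol{\upsilon})$ would otherwise be negative for large $c$). In particular, $R(\boldsymbol{\upsilon})=D(c_{\boldsymbol{\upsilon}}\boldsymbol{\upsilon})$ is differentiable on the open convex cone $\mathscr{D}$.

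**2.2. Generalised convexity.** The following statement is [10, Theorem 2.5], with the definitions written out. Pseudoconvexity on $\mathscr{D}$ (see [11]) only requires (ii) for $\boldsymbol{\eta}\in\mathscr{D}$, but the proof does not need this restriction.

**Theorem 2.1** (Hutchings and Gauthier). *The following assertions hold.*

(i) *Quasiconvexity on $\mathbb{R}^N$: if $\boldsymbol{\upsilon}$ lies on the segment joining $\boldsymbol{\eta}_0$ and $\boldsymbol{\eta}_1\in\mathbb{R}^N$, then $R(\boldsymbol{\upsilon})\leqslant\max\{R(\boldsymbol{\eta}_0),R(\boldsymbol{\eta}_1)\}$.*

(ii) *Pseudoconvexity on $\mathscr{D}$: if $\boldsymbol{\upsilon}\in\mathscr{D}$ and $\boldsymbol{\eta}\in\mathbb{R}^N$ satisfy $\nabla R(\boldsymbol{\upsilon})^*(\boldsymbol{\eta}-\boldsymbol{\upsilon})\geqslant0$, then $R(\boldsymbol{\upsilon})\leqslant R(\boldsymbol{\eta})$.*

*Remark 2.2.* Set $\mathbf{p}=\nabla D(c_{\boldsymbol{\upsilon}}\boldsymbol{\upsilon})$. The proof shows that $\boldsymbol{\upsilon}$ belongs to the half-space $\{\boldsymbol{\eta}\,|\,\mathbf{p}^*\boldsymbol{\eta}\geqslant0\}$ (the whole space if $\mathbf{p}=0$) and minimises $R$ over it. Assertion (i) follows because a half-space that meets a segment contains one of its ends. Assertion (ii) follows because its hypothesis describes this same half-space. ◁

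*Remark 2.3.* The form of $D$ plays no part in the proof. Assertion (i) holds for every convex differentiable map $D$ for which the minima in (2.2) are attained, and (ii) then holds at every $\boldsymbol{\upsilon}$ at which $c_{\boldsymbol{\upsilon}}>0$ and $R$ is differentiable. This covers all convex quadratic maps that are bounded below; cf. [13]. ◁

**2.3. Relation to the Nyström error maps.** This subsection is independent of Theorem 2.1. It records, for completeness, the other convexity results of [10] and the bounds which make $R$ a surrogate for the Nyström error.

For $\boldsymbol{\upsilon}\in\mathbb{R}^N$ with support $\mathbb{I}=\{i\,|\,\upsilon_i\neq0\}$, the Nyström approximation of $\mathbf{K}$ is $\hat{\mathbf{K}}=\mathbf{K}_{\bullet,\mathbb{I}}(\mathbf{K}_{\mathbb{I},\mathbb{I}})^\dagger\mathbf{K}_{\mathbb{I},\bullet}$, where $\dagger$ denotes the pseudoinverse and $\hat{\mathbf{K}}=0$ if $\mathbb{I}=\emptyset$. With $\mathbf{E}=\mathbf{K}-\hat{\mathbf{K}}$, and in terms of the trace, Frobenius and spectral norms, we set

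$$C_{\mathrm{tr}}(\boldsymbol{\upsilon})=\|\mathbf{E}\|_{\mathrm{tr}},\qquad C_{\mathrm F}(\boldsymbol{\upsilon})=\|\mathbf{E}\|_{\mathrm F}^2,\qquad C_{\mathrm{sp}}(\boldsymbol{\upsilon})=\|\mathbf{E}\|_{\mathrm{sp}}^2,$$

$$C_{\mathrm P}(\boldsymbol{\upsilon})=\operatorname{trace}(\mathbf{EK}),\qquad C_{\mathrm{PP}}(\boldsymbol{\upsilon})=\|\mathbf{K}\|_{\mathrm F}^2-\|\hat{\mathbf{K}}\|_{\mathrm F}^2.$$

The next proposition combines [10, Theorem 2.2, Proposition 2.7 and Lemma 2.8]; see also [6]. We prove it from the standard expression of $\hat{\mathbf{K}}$ through a Euclidean projection (see e.g. [1, 8]), which avoids operators on reproducing kernel Hilbert spaces.

**Proposition 2.4.** *The five maps above are convex on $\mathbb{R}^N_{\geqslant0}$, and their directional derivatives along segments of this cone are equal to $0$ or $-\infty$. Moreover, $C_{\mathrm{sp}}\leqslant C_{\mathrm F}\leqslant C_{\mathrm P}\leqslant C_{\mathrm{PP}}\leqslant R\leqslant D$ on $\mathbb{R}^N$, and $C_{\mathrm{PP}}(\mathbf{e}_i)=R(\mathbf{e}_i)$ for all $i$.*

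## 3. Comparison with earlier arguments.

We know of one published argument for Theorem 2.1, and of two further routes that can be assembled from classical results.

*The proof in* [10, 13]. For quasiconvexity, a multiple of each point of a segment is written as a convex combination of the two optimally rescaled ends. This takes four cases, according to which ends lie in $\mathscr{D}$, and a comparison of conical hulls. The proof of pseudoconvexity then starts afresh from the explicit derivative of $R$. It determines the sign of $\boldsymbol{\eta}^*\mathbf{S}\boldsymbol{\upsilon}$, squares an inequality between ratios, and concludes by Cauchy-Schwarz. In Appendix A, the single inequality (A.2) replaces both arguments.

*Fractional programming.* On $\mathscr{D}$, the map $R$ is a decreasing function of $(\mathfrak{g}^*\boldsymbol{\upsilon})/(\boldsymbol{\upsilon}^*\mathbf{S}\boldsymbol{\upsilon})^{1/2}$, so the theory of concave-convex ratios applies; see e.g. [2]. Written in full, this route needs the convexity of the denominator, a proof of the ratio theorem, the transfer of its conclusion to $R$, and an extension of quasiconvexity beyond $\mathscr{D}$. The usual proof of the ratio theorem itself contains a tangent-plane inequality. Applying that inequality to $D$ instead removes the other steps.

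*Sublevel sets.* The strict sublevel sets of $R$ below the level $D(0)$ consist of the positive multiples of those of $D$, which gives a short proof of (i). Pseudoconvexity can then be deduced from the first-order criterion of Crouzeix and Ferland [4], after checking that the stationary points in $\mathscr{D}$ are minimisers. This moves the work into a general theorem, which our proof does not need.

The tools used in Appendix A are classical. Certifying quasiconvexity by half-spaces is the idea behind the Greenberg-Pierskalla subdifferential [9, 12], and in that language $\mathbf{p}$ is a subgradient of $R$ at $\boldsymbol{\upsilon}$. The gradient of $R$ is identified by the usual envelope argument; see e.g. [5]. For $\boldsymbol{\upsilon}\in\mathscr{D}$, this gradient and the relation $\mathbf{p}^*\boldsymbol{\upsilon}=0$ already appear in [10]. The contribution of this note is the observation that (A.2) holds for all pairs of vectors, inside or outside $\mathscr{D}$, and yields the whole theorem.

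## 4. Concluding discussion.

The quasiconvexity and pseudoconvexity of $R$ have a common source: the tangent plane of $D$ at the best point of one ray bounds $D$ from below on all other rays. The fractional expression of $R$, although useful for computation, is not needed for this comparison. The same reasoning therefore applies to rescaling-invariant surrogates built from non-quadratic convex discrepancies, under the conditions of Remark 2.3.

## Appendix A. Proofs.

*Proof of Theorem 2.1.* Fix $\boldsymbol{\upsilon}\in\mathbb{R}^N$ and set $\mathbf{p}=\nabla D(c_{\boldsymbol{\upsilon}}\boldsymbol{\upsilon})$. The function $c\mapsto D(c\boldsymbol{\upsilon})$ is minimal over $[0,\infty)$ at $c_{\boldsymbol{\upsilon}}$, where its derivative is $\mathbf{p}^*\boldsymbol{\upsilon}$. Hence

$$\mathbf{p}^*\boldsymbol{\upsilon}\geqslant0\quad\text{and}\quad c_{\boldsymbol{\upsilon}}\,\mathbf{p}^*\boldsymbol{\upsilon}=0. \tag{A.1}$$

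The convex map $D$ lies above its tangent plane at $c_{\boldsymbol{\upsilon}}\boldsymbol{\upsilon}$, so for all $\boldsymbol{\eta}\in\mathbb{R}^N$,

$$R(\boldsymbol{\eta})=D(c_{\boldsymbol{\eta}}\boldsymbol{\eta})\geqslant D(c_{\boldsymbol{\upsilon}}\boldsymbol{\upsilon})+\mathbf{p}^*(c_{\boldsymbol{\eta}}\boldsymbol{\eta}-c_{\boldsymbol{\upsilon}}\boldsymbol{\upsilon})=R(\boldsymbol{\upsilon})+c_{\boldsymbol{\eta}}\,\mathbf{p}^*\boldsymbol{\eta}. \tag{A.2}$$

Thus $R(\boldsymbol{\eta})\geqslant R(\boldsymbol{\upsilon})$ whenever $\mathbf{p}^*\boldsymbol{\eta}\geqslant0$.

(i) Since $\mathbf{p}^*\boldsymbol{\upsilon}\geqslant0$ and $\boldsymbol{\upsilon}$ lies between $\boldsymbol{\eta}_0$ and $\boldsymbol{\eta}_1$, we have $\mathbf{p}^*\boldsymbol{\eta}_j\geqslant0$ for some $j\in\{0,1\}$, and so $R(\boldsymbol{\eta}_j)\geqslant R(\boldsymbol{\upsilon})$.

(ii) The map $\boldsymbol{\xi}\mapsto D(c_{\boldsymbol{\upsilon}}\boldsymbol{\xi})-R(\boldsymbol{\xi})$ is non-negative and vanishes at $\boldsymbol{\upsilon}$, so its gradient vanishes there; that is, $\nabla R(\boldsymbol{\upsilon})=c_{\boldsymbol{\upsilon}}\mathbf{p}$. By (A.1), the hypothesis reads $c_{\boldsymbol{\upsilon}}\,\mathbf{p}^*\boldsymbol{\eta}\geqslant0$. As $c_{\boldsymbol{\upsilon}}>0$, we get $\mathbf{p}^*\boldsymbol{\eta}\geqslant0$, and so $R(\boldsymbol{\eta})\geqslant R(\boldsymbol{\upsilon})$. ∎

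*Proof of Proposition 2.4.* Set $\mathbf{B}=\mathbf{A}_{\bullet,\mathbb{I}}$. Let $P=\mathbf{B}(\mathbf{B}^*\mathbf{B})^\dagger\mathbf{B}^*$ be the Euclidean orthogonal projection onto the column space of $\mathbf{B}$ (with $P=0$ if $\mathbb{I}=\emptyset$), and let $Q$ be the complementary projection. Since $\mathbf{K}_{\bullet,\mathbb{I}}=\mathbf{AB}$ and $\mathbf{K}_{\mathbb{I},\mathbb{I}}=\mathbf{B}^*\mathbf{B}$, we have $\hat{\mathbf{K}}=\mathbf{A}P\mathbf{A}$ and $\mathbf{E}=\mathbf{A}Q\mathbf{A}$.

When $\mathbb{I}$ grows, the PSD matrix $\hat{\mathbf{K}}$ increases in the Loewner order, while the PSD matrices $\mathbf{E}$ and $\mathbf{AEA}$ decrease. By the min-max principle, their ordered eigenvalues vary in the same way, so none of the five maps increases. On an open segment of $\mathbb{R}^N_{\geqslant0}$, the support is the union of the supports of the two ends. Each map is therefore constant there, with a value no larger than at either end. This gives the convexity and the values of the directional derivatives.

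Next, set $a=\|P\mathbf{K}P\|_{\mathrm F}^2$, $b=\|Q\mathbf{K}P\|_{\mathrm F}^2=\|P\mathbf{K}Q\|_{\mathrm F}^2$ and $d=\|Q\mathbf{K}Q\|_{\mathrm F}^2$, so that $\|\mathbf{K}\|_{\mathrm F}^2=a+2b+d$. By cyclicity of the trace, $\|\hat{\mathbf{K}}\|_{\mathrm F}^2=a$ and

$$C_{\mathrm F}(\boldsymbol{\upsilon})=d,\qquad C_{\mathrm P}(\boldsymbol{\upsilon})=\|Q\mathbf{K}\|_{\mathrm F}^2=b+d,\qquad C_{\mathrm{PP}}(\boldsymbol{\upsilon})=2b+d.$$

As $\mathbf{AVA}=P\mathbf{AVA}P$, applying (2.1) to $\mathbb{1}-c\boldsymbol{\upsilon}$ gives

$$D(c\boldsymbol{\upsilon})=\|\mathbf{K}-c\mathbf{AVA}\|_{\mathrm F}^2=\|P\mathbf{K}P-c\mathbf{AVA}\|_{\mathrm F}^2+2b+d. \tag{A.3}$$

Hence $C_{\mathrm F}\leqslant C_{\mathrm P}\leqslant C_{\mathrm{PP}}\leqslant R$. The inequality $C_{\mathrm{sp}}\leqslant C_{\mathrm F}$ is the usual comparison of norms, and $R\leqslant D$ follows by taking $c=1$ in (2.2). Finally, for $\boldsymbol{\upsilon}=\mathbf{e}_i$, the matrix $P\mathbf{K}P$ is a non-negative multiple of $(\mathbf{A}\mathbf{e}_i)(\mathbf{A}\mathbf{e}_i)^*=\mathbf{AVA}$, so the minimum of (A.3) over $c\geqslant0$ is $2b+d$. ∎
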